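# An Equivalence between Secure Network Coding with Cycles and Secure Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known equivalences between network coding and block index coding, with or without eavesdroppers, assume an acyclic network. We give an equivalence for networks with cycles, whose nodes may interact for arbitrarily many rounds. Each network is mapped to one index-coding instance with linearly many messages and the same number of eavesdroppers. For independent uniform messages, vanishing error and weak security, a rate tuple is achievable in the network if and only if it can be approached by index codes whose length meets a counting bound exactly. The rates of some auxiliary messages are free and are not bounded in advance. If there are no eavesdroppers and all messages originate at one node that reaches every other node, the exact-length requirement can be dropped. The capacity region is then described exactly by almost entropic functions on linearly many variables. For other networks, the same description is an outer bound.

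## I. Introduction

Reductions between communication problems allow a complicated network to be studied through a simpler one. A central example replaces a network by an index-coding instance, in which one sender makes one broadcast to receivers with side information. El Rouayheb, Sprintson and Georghiades [1] obtained this reduction for linear codes, and Effros, El Rouayheb and Langberg [2] for general codes. Ong, Kliewer, Vellambi and Yeoh [3] added eavesdroppers and random keys, and later obtained a rate equivalence [4].

These results concern acyclic networks, as do the descriptions of capacity by entropy functions [5], [6]. The assumption is prominent in [3, Proposition 1], where a topological order of the edges is what makes the source messages determine the edge messages.

With cycles, edge messages can be mutually consistent although no order of transmission produces them. Harvey, Kleinberg, Nair and Wu [7] showed that this can rule out a rate tuple. Blasiak and Kleinberg [8] showed that the entropies of the source and edge variables of a code do not determine whether such an order exists. One can unroll the network in time [9], but this gives a different acyclic network for each number of rounds.

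The closest earlier result is due to Wong, Effros and Langberg [10]. They reduce networks with cycles to index coding in a zero-error, delay-constrained streaming model. Their index-coding instance is itself a streaming problem, so it retains a time axis.

In this paper, we ask whether a single block index-coding instance, which has no time axis, can capture unlimited interaction together with its security constraints.

### A. Main Contributions

We map any secure network-coding instance $\mathbb N$ to a secure index-coding instance $\mathbb I$ that does not depend on the number of rounds.

1. Theorem 1 shows that the weakly secure capacity region of $\mathbb N$ is determined by the codes for $\mathbb I$ whose length equals a counting bound. It translates codes in both directions. To our knowledge, this is new even without eavesdroppers, when $\mathbb I$ is an ordinary index-coding instance.
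2. Theorem 2 gives an outer bound in terms of almost entropic functions on the messages of $\mathbb I$. The bound is exact if there are no eavesdroppers and one node, which reaches all others, holds all messages. This extends the characterisation of Chan and Grant [6] to networks with cycles.

The broadcast length is also prescribed exactly in [2], [3], and [2] relates capacity regions when the sources are colocated. Our equivalence is weaker than the acyclic ones in two respects. It is asymptotic, and its auxiliary rates may grow as a rate tuple is approached.

### B. Approaches

The instance $\mathbb I$ describes one round of a network in steady state. The round takes old node states to new ones, and a second, local step takes the new states back to the old ones. The length constraint makes the fresh inputs of each step independent of the state on which it acts. The two steps can therefore be repeated causally.

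To bring a given network code to steady state, we pipeline many copies of it, as in the staggered catalysts of [11]. The difficulty is that the state must return to the same *value*, and not only to the same distribution. We achieve this by adding a few dummy copies and shuffling, which makes consecutive states nearly independent. Hiding a histogram in this way is familiar from the shuffle model of differential privacy [12].

From [2] we take the additive index code and the idea of fixing the broadcast value. From [3] we take the treatment of keys as messages. We also use random binning as in [13] and covering by random shifts as in [14].

## II. Problem Definition and Notation

Logarithms are binary, $H_{\rm b}$ is the binary entropy function, and distances between probability mass functions (pmfs) are in total variation. We use two elementary facts.

**F.1.** If two pmfs $p,q$ of $(A,B)$ are within $\epsilon$, and $A$ has at most $k$ bits, then $|H_p(A|B)-H_q(A|B)|\le\epsilon k+1$. To see this, write both as mixtures with a common component of weight $1-\epsilon$, and condition on the component.

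**F.2.** For any $K$ nonnegative random variables, there is an outcome at which each is at most $K$ times its mean.

### A. Secure network coding

An instance $\mathbb N$ consists of the following:

- a finite directed graph $(\mathcal V,\mathcal E)$, **with cycles allowed**, and edge capacities $c_e>0$;
- message indices $s\in\mathcal S$, each with an origin $O(s)\in\mathcal V$ and destinations $\mathcal D(s)\subseteq\mathcal V$;
- eavesdroppers $r\in\mathcal R$, each with targets $\mathcal A_r\subseteq\mathcal S$ and observed edges $\mathcal B_r\subseteq\mathcal E$.

The messages are independent, and message $s$ is a uniform string of $k_s$ bits. Each node has an independent private key with an arbitrary finite pmf.

A code with $n$ network uses and $T$ rounds fixes finite alphabets $\mathcal Y_{e,t}$ satisfying
$$\sum_{t=1}^T\log|\mathcal Y_{e,t}|\le nc_e .$$
In round $t$, edge $e$ carries a symbol of $\mathcal Y_{e,t}$. This symbol is a function of the messages and key at $\mathrm{tail}(e)$ and of the symbols received there in earlier rounds. Destinations decode after round $T$.

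The *error* is the probability that some destination is wrong. The *leakage* is the maximum, over $r$, of the mutual information between the messages in $\mathcal A_r$ and all symbols sent on $\mathcal B_r$.

The capacity region $\mathcal C(\mathbb N)$ consists of the tuples $\mathbf R\ge0$ such that, for every $\delta>0$, some code has $k_s\ge n(R_s-\delta)$ for all $s$, error at most $\delta$, and leakage at most $\delta n$. This is weak security, with no limit on $T$.

As in [3], let $\mathcal S'$ be $\mathcal S$ together with one key index for each node. A key originates at its node and has no destination.

### B. Secure index coding

We use the model of [3], [15]. A sender holds independent uniform messages, and message $i$ has $\ell(i)$ bits. We write $\ell(\alpha)$ for the total length of a set $\alpha$ of messages, and $m$ for the total length of all messages.

A *tuple* $\xi$ assigns a value to every message, and $\xi[\alpha]$ is its restriction to $\alpha$. From its random tuple $\hat\xi$, and possibly private randomness, the sender computes a broadcast $\hat X_{\rm b}$ of $\hat n$ bits.

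Each receiver *has* a set of messages and *wants* another set. It applies a deterministic decoder to the broadcast and the messages it has. The error $\epsilon$ is the probability that some receiver is wrong. An eavesdropper that has $\beta$ and wants $\alpha$ learns $I(\hat\xi[\alpha];\hat X_{\rm b},\hat\xi[\beta])$. The leakage $\eta$ is the largest of these quantities.

## III. Mapping from Secure Network Coding with Cycles to Secure Index Coding

### A. Issues

The mapping of [3] fails on cycles. Take a two-cycle with unit capacities, and a one-bit message whose destination cannot be reached from its origin. That mapping allows two broadcast bits. The sum of the two edge messages serves both edge receivers, and the remaining bit delivers the undeliverable message.

Unrolling for a fixed number of rounds does not suffice either.

**Proposition 1.** *There is a two-node secure instance with $(1,1)\in\mathcal C(\mathbb N)$ in which $T$-round codes achieve $(R,R)$ only if $R\le T/(T+1)$.*

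The proof is in Appendix B.

### B. Network-to-index coding mapping

Regard $\mathcal V$, $\mathcal S'$ and $\mathcal R$ as disjoint. Call the elements of $\mathcal S'\cup\mathcal R$ *observers*. The instance $\mathbb I$ has the following messages:

- an input $X_s$ for each $s\in\mathcal S'$, and an edge message $Y_e$ for each $e\in\mathcal E$;
- an old state $M_a$ and a new state $M'_a$ for each node or observer $a$;
- an output $D_a$ for each observer $a$;
- seeds $P,P',Q$ for the old states, the new states and the outputs, respectively;
- public randomness $U,U'$ for the two steps, and a correction message $J$.

There are $4|\mathcal S|+6|\mathcal V|+|\mathcal E|+3|\mathcal R|+6$ messages in total. Write $X=X_{\mathcal S'}$ and
$$\mathcal F=(P,X,U),\qquad \mathcal F'=(P',Q,U').$$
The *input of an observer* is $\mathrm{In}_s=X_s$ for $s\in\mathcal S'$, and $\mathrm{In}_r=Y_{\mathcal B_r}$ for $r\in\mathcal R$.

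The receivers are as follows.

| Type | Has | Wants | Range |
|---|---|---|---|
| R1 | $\mathcal F$ | all other messages | |
| R1 | $\mathcal F'$ | all other messages | |
| R2 | $P$ | all $M_a$ | |
| R2 | $P'$ | all $M'_a$ | |
| R2 | $Q$ | all $D_a$ | |
| R3 | $M_{\mathrm{tail}(e)}$ | $Y_e$ | edges $e$ |
| R4 | $M_v,\ X_{O^{-1}(v)},\ Y_{\mathrm{in}(v)},\ U$ | $M'_v$ | nodes $v$ |
| R5 | $M'_v,\ U'$ | $M_v$ | nodes $v$ |
| R6 | $M_a,\ U'$ | $M'_a$ | observers $a$ |
| R7 | $M'_a,\ D_a,\ U$ | $M_a,\ \mathrm{In}_a$ | observers $a$ |
| R8 | $M_v,\ U,\ J$ | $D_s$ | $s\in\mathcal S,\ v\in\mathcal D(s)$ |

Here $O^{-1}(v)$ includes the key of $v$, and $\mathrm{in}(v)$ is the set of edges entering $v$. For each $r\in\mathcal R$, one eavesdropper has $D_r$ and wants $D_{\mathcal A_r}$.

Receivers R3–R5 run the nodes forwards in time. Receivers R6–R7 run the observers backwards, so that whatever enters an observer can be traced from its later outputs and its final state.

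### C. Equivalence results

Suppose that $\ell(\mathcal F)=\ell(\mathcal F')=b$. By R1, each broadcast value is decoded correctly for at most $2^b$ tuples. Error below $1/2$ therefore requires $\hat n\ge m-b$. We call a code *tight* if $\ell(\mathcal F)=\ell(\mathcal F')=b$ and $\hat n=m-b$.

Let $\rho$ assign a nonnegative rate to each message of $\mathbb I$. Extend it additively to sets, and let $\mu$ be the total rate.

**Definition 1.** The tuple $\rho$ is *$(\mathbf R,\delta)$-admissible* if
$$\rho(\mathcal F)=\rho(\mathcal F'),\qquad \rho(Q)=\rho(X),\qquad \rho(J)\le\delta,$$
$$\rho(X_s)\ge R_s-\delta\quad(s\in\mathcal S),\qquad \rho(Y_e)\le c_e\quad(e\in\mathcal E).$$

**Definition 2.** The tuple $\rho$ is *tightly achievable with leakage rate $\delta$* if, along some sequence $n\to\infty$, there are tight codes with $\ell(i)/n\to\rho(i)$ for all $i$, $\epsilon\to0$, and $\limsup\eta/n\le\delta$. It is *achievable* if the same holds with tightness weakened to $\hat n/n\to\mu-\rho(\mathcal F)$.

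**Theorem 1.** *Let $\mathbb N$ be any secure network-coding instance, possibly with cycles. Let $\mathbb I$ be its image, and put $K=|\mathcal R|+1$.*

1. *If $\mathbf R\in\mathcal C(\mathbb N)$, then for every $\delta>0$ some $(\mathbf R,\delta)$-admissible tuple is tightly achievable with leakage rate $\delta$.*
2. *Suppose that an $(\mathbf R,\delta)$-admissible tuple of total rate $\mu$ is tightly achievable with leakage rate $\delta$. Then, for every integer $L\ge1$, $\mathbb N$ has a sequence of $L$-round codes with vanishing error. In the limit, their message rates are at least $R_s-2\delta-\mu/L$, and their leakage per network use is at most*
$$K(K+|\mathcal S|+3)(\delta+\mu/L).$$

*Consequently, the conclusion of Part 1 holds if and only if $\mathbf R\in\mathcal C(\mathbb N)$.*

The last assertion follows by taking $L\ge\mu/\delta$ and then letting $\delta\to0$.

A set function is *almost entropic* if it is a limit of joint-entropy functions of finitely valued random variables. These functions form a closed convex cone [16]. Let $\mathcal O(\mathbb N)$ consist of the tuples $\mathbf R\ge0$ such that, for every $\delta>0$, some almost entropic $h$ on the messages of $\mathbb I$ satisfies the following:

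- **E1.** $h(\alpha\cup\beta)=h(\beta)$ whenever a receiver has $\beta$ and wants $\alpha$.
- **E2.** $h(\mathcal F)=\sum_{i\in\mathcal F}h(i)$ and $h(\mathcal F')=\sum_{i\in\mathcal F'}h(i)$.
- **E3.** The singleton values of $h$ are $(\mathbf R,\delta)$-admissible.
- **E4.** $h(D_{\mathcal A_r})+h(D_r)-h(D_{\mathcal A_r},D_r)\le\delta$ for all $r\in\mathcal R$.

**Theorem 2.** *For every $\mathbb N$, we have $\mathcal C(\mathbb N)\subseteq\mathcal O(\mathbb N)$. Suppose further that $\mathcal R=\emptyset$, and that all messages in $\mathcal S$ originate at one node from which every node is reachable. Then the following are equivalent:*

*(a) $\mathbf R\in\mathcal C(\mathbb N)$;*

*(b) for every $\delta>0$, some $(\mathbf R,\delta)$-admissible tuple is achievable in $\mathbb I$;*

*(c) $\mathbf R\in\mathcal O(\mathbb N)$;*

*(d) $\mathbf R$ can be approached by zero-error codes for $\mathbb N$.*

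**Remark 1.** An undirected edge of capacity $c$ is a pair of opposite edges $e,\bar e$ that share this capacity. Both theorems hold for such edges with the constraint $\rho(Y_e)+\rho(Y_{\bar e})\le c$, since the proofs use capacities only to bound total edge loads.

## IV. Proof of Theorem 1 – Part 1 (the forward direction)

Fix $\delta>0$. Choose $0<\delta_0\le\min\{\delta,1/4\}$ such that
$$H_{\rm b}(2\delta_0)+2\delta_0\sum_{s\in\mathcal S}(R_s+1)\le\delta. \tag{1}$$
Take a *base code* with $n_0$ uses, $T$ rounds, $k_s\ge n_0(R_s-\delta_0)$, error below $\delta_0$, and leakage below $\delta_0n_0$.

By moving surplus message bits into the key at their origin, we may assume $k_s\le n_0(R_s+1)$ for $s\in\mathcal S$. Error and leakage are continuous in the key pmfs, so we may also assume that the keys are uniform bit strings. One run of the base code is then determined by a uniform *letter*
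$$\omega\in\mathcal W=\prod_{s\in\mathcal S'}\{0,1\}^{k_s}.$$

### A. A mixing lemma

A *shuffle* is a map on arrays of letters that appends some fixed letters and then applies a fixed permutation of the positions. Functions on $\mathcal W$ are applied to arrays letter by letter. We will repeatedly use the following property:

$(*)$ If $w'$ is the image of $w$ under a known shuffle, then $f(w)$ and $f(w')$ determine each other, for every function $f$ on $\mathcal W$.

**Lemma 1.** *Fix $\mathcal W$ and an integer $\kappa\ge1$. There is an integer $C$ such that, as $N\to\infty$, there are lengths $N=N_0\le\dots\le N_\kappa=N+o(N)$, pmfs $\pi_j$ on $\mathcal W^{N_j}$, and shuffles*
$$\Pi_{j,u}:\mathcal W^{N_{j-1}}\to\mathcal W^{N_j},\qquad 1\le j\le\kappa,\quad u\in\{0,1\}^{CN},$$
*with the following properties.*

*(a) The pmf $\pi_0$ is uniform. The pmf $\pi_\kappa$ is the law of a uniform array in $\mathcal W^N$ after an independent random shuffle.*

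*(b) If $w\sim\pi_{j-1}$ and $u$ is uniform and independent of $w$, then the law of $(w,\Pi_{j,u}(w))$ is within $o(1)$ of $\pi_{j-1}\times\pi_j$.*

The proof is in Appendix A.

### B. Code construction

Apply Lemma 1 with $\kappa=2T+3$. Set $n=Nn_0$, and set $\ell(X_s)=Nk_s$ for $s\in\mathcal S'$. We generate arrays $\mathbf w=(w_0,\dots,w_\kappa)$ in two ways.

*From $\mathcal F$.* Read $X$ as the array $w_0$. Use $P$ to generate $(w_2,w_4,\dots,w_{2T+2})$ with law within $o(1)$ of the product of the corresponding $\pi_j$. Let $U=(u_j:j\text{ odd})$, and put $w_j=\Pi_{j,u_j}(w_{j-1})$ for odd $j$.

*From $\mathcal F'$.* Use $P'$ to generate $w_0$ and $(w_1,w_3,\dots,w_{2T+1})$, again within $o(1)$ of the product law. Use $Q$ to generate $w_\kappa$ within $o(1)$ of $\pi_\kappa$. Let $U'=(u_j:j\ge2\text{ even})$, and put $w_j=\Pi_{j,u_j}(w_{j-1})$ for even $j\ge2$.

By rounding probabilities, $k$ uniform bits generate any pmf on a set $\Omega$ to within $|\Omega|2^{-k}$. So $O(N)$ bits suffice for $P$ and $P'$, and we may take
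$$\ell(Q)=N_\kappa\log|\mathcal W|+\lceil\sqrt N\rceil=\ell(X)+o(N).$$
Pad $P$ or $P'$ with unused bits so that $\ell(\mathcal F)=\ell(\mathcal F')=b$.

By Lemma 1(b), both procedures produce a law within $o(1)$ of $\pi_0\times\dots\times\pi_\kappa$. For each $\mathbf w$, match as many of its preimages under the two procedures as possible. Extend this matching to a bijection $\Psi$ from values of $\mathcal F$ to values of $\mathcal F'$. Then
$$\Pr\{\mathcal F\text{ and }\Psi(\mathcal F)\text{ generate the same }\mathbf w\}=1-o(1). \tag{2}$$

For $0\le t\le T$, define the *view* $f_{a,t}(\omega)$ in the base code as follows:

- for a node, it is the node's messages and key, together with the symbols received in rounds $1,\dots,t$;
- for $s\in\mathcal S'$, it is the component $\omega_s$;
- for $r\in\mathcal R$, it is the symbols on $\mathcal B_r$ in rounds $1,\dots,t$.

Let $y_{e,t}(\omega)$ be the symbol on edge $e$ in round $t$.

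We extend each value of $\mathcal F$ to a full tuple $g(\mathcal F)$. Set $\mathcal F'=\Psi(\mathcal F)$. With $\mathbf w$ generated from $\mathcal F$, set
$$M_a=\big(f_{a,t-1}(w_{2t})\big)_{t=1}^{T+1},\qquad M'_a=\big(f_{a,t}(w_{2t+1})\big)_{t=0}^{T},$$
$$Y_e=\big(y_{e,t}(w_{2t})\big)_{t=1}^{T},\qquad D_a=f_{a,T}(w_\kappa).$$
Each is written as a shortest fixed-length bit string for its product alphabet. In particular, $\ell(D_s)=N_\kappa k_s$.

Call a letter *bad* if the base code errs on it. If $w_\kappa$ has at most $2\delta_0N_\kappa$ bad letters, let $J$ list their positions and their components in $\mathcal S$. Otherwise set $J=0$. It suffices to take
$$\ell(J)=\Big\lceil N_\kappa\Big(H_{\rm b}(2\delta_0)+2\delta_0\sum_{s\in\mathcal S}k_s\Big)\Big\rceil .$$

The sender forms $\xi=g(\hat\xi[\mathcal F])$ and broadcasts
$$\hat X_{\rm b}=\big(\hat\xi[i]\oplus\xi[i]\big)_{i\notin\mathcal F}. \tag{3}$$
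This code is tight. All lengths are $O(N)$, so $\ell/n$ converges along a subsequence to some $\rho$. Since $N_j/N\to1$, we have $\rho(Y_e)\le c_e$. By (1), $\rho(J)\le\delta$. The other conditions of Definition 1 hold by construction.

### C. Decoding criteria

Given (3), the values $\hat\xi[i]$ and $\xi[i]$ determine each other. It therefore suffices to check the receivers on $\xi$.

Assume that the event in (2) occurs and that $w_\kappa$ has at most $2\delta_0N_\kappa$ bad letters. This has probability $1-o(1)$, by Lemma 1(a) and the law of large numbers.

- Receivers R1 use $g$ and $\Psi^{-1}$. Receivers R2 generate the required arrays from their seeds. Receivers R3 apply the base encoders.
- Receiver R4 knows $f_{v,0}(w_0)$ from its inputs. It knows $f_{v,t}(w_{2t})$ for $1\le t\le T$ from $M_v$ and $Y_{\mathrm{in}(v)}$. Property $(*)$ and $U$ then give $M'_v$.
- Given $U'$, the arrays $f_{a,t}(w_{2t+1})$ and $f_{a,t}(w_{2t+2})$ determine each other for $0\le t\le T$. This serves R5 and R6.
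- Receiver R7 uses $(*)$ to recover $f_{a,t}(w_{2t})$ for $0\le t\le T$ from $M'_a$, and $f_{a,T}(w_{2T+2})$ from $D_a$. These arrays contain $M_a$ and $\mathrm{In}_a$.
- Receiver R8 obtains $f_{v,T}(w_\kappa)$ from $M_v$ and $U$. It applies the base decoder at every position and corrects the bad positions using $J$.

Hence $\epsilon\to0$.

### D. Security criteria

The broadcast (3) is independent of $\xi$. So eavesdropper $r$ learns exactly
$$\ell(D_{\mathcal A_r})-H\big(\xi[D_{\mathcal A_r}]\,\big|\,\xi[D_r]\big). \tag{4}$$
Suppose first that $w_\kappa$ has law exactly $\pi_\kappa$. Conditioning on the shuffle in Lemma 1(a) leaves $N$ independent runs of the base code. The conditional entropy in (4) is then at least
$$N\Big(\sum_{s\in\mathcal A_r}k_s-\delta_0n_0\Big).$$
The true law of $w_\kappa$ is within $o(1)$ of $\pi_\kappa$, which by F.1 changes this entropy by $o(N)$. Thus (4) is at most $\delta_0n+o(n)$. ∎

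## V. Proof of Theorem 1 – Part 2 (the backward direction)

### A. Some decodability properties

Fix, for each receiver, a function from the messages it has to the messages it wants. Call a tuple *valid* if all these functions are correct on it.

The functions define an $L$-round *protocol* on $\mathbb N$. It takes input blocks $X_{s,1},\dots,X_{s,L}$ at $O(s)$ for each $s\in\mathcal S'$, and public data
$$\Gamma=\big(P_1,(U_i,U'_i)_{i=1}^L\big).$$
Node $v$ obtains its initial state by applying R2 to $P_1$. In round $i$, it does the following:

1. It applies R3 to its state and sends the results on its outgoing edges.
2. It applies R4 to its state, its $i$th input blocks, the symbols just received, and $U_i$.
3. It applies R5 to the result and $U'_i$, and takes the output as its next state.

The protocol is causal, because step 1 uses only the state.

A *chain* is a sequence of tuples $\xi_1,\xi'_1,\dots,\xi_L,\xi'_L$ with
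$$\xi'_i[P']=\xi_i[P']\quad(i\le L),\qquad \xi_{i+1}[P]=\xi'_i[P]\quad(i<L). \tag{5}$$

**Lemma 2.** *Given a chain of valid tuples, run the protocol with $P_1=\xi_1[P]$, $U_i=\xi_i[U]$, $U'_i=\xi'_i[U']$ and $X_{s,i}=\xi_i[X_s]$. Then the following hold, with reconstruction maps that do not depend on the chain.*

*(a) In round $i$, node $v$ starts in state $\xi_i[M_v]$, and edge $e$ carries $\xi_i[Y_e]$.*

*(b) For each observer $a$, the stream $(\xi_i[\mathrm{In}_a])_i$ is determined by $\Gamma$, $(\xi_i[D_a])_i$ and $\xi_L[M'_a]$.*

*(c) Each destination of $s$ can compute $(X_{s,i})_i$ from its own states, $\Gamma$, $(\xi_i[J])_i$ and $\xi_L[M'_s]$.*

*Proof.* By (5) and R2, for every node or observer $a$,
$$\xi'_i[M'_a]=\xi_i[M'_a],\qquad \xi_{i+1}[M_a]=\xi'_i[M_a]. \tag{6}$$
Part (a) follows by induction on $i$, using R3 and R4 on $\xi_i$, R5 on $\xi'_i$, and (6).

For (b), induct downwards from $i=L$. Given $\xi_i[M'_a]$, R7 yields $\xi_i[\mathrm{In}_a]$ and $\xi_i[M_a]$. For $i>1$, the latter equals $\xi'_{i-1}[M_a]$. Then R6 yields $\xi'_{i-1}[M'_a]=\xi_{i-1}[M'_a]$.

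For (c), apply R8 in every round and then use (b). ∎

### B. Code construction

Take a tight index code, possibly randomised, with error $\epsilon$ and leakage $\eta$. For a broadcast value $\sigma$, let $\mathcal G_\sigma$ be the set of tuples that are valid for the decoders with broadcast fixed to $\sigma$.

By R1, the projections of $\mathcal G_\sigma$ to $\mathcal F$ and to $\mathcal F'$ are injective. Pair the unused values of $\mathcal F$ with the unused values of $\mathcal F'$. Extend each pair to a tuple, computing its outputs $D_a$ from $Q$ by R2 and choosing its remaining entries arbitrarily. This enlarges $\mathcal G_\sigma$ to a set $\bar{\mathcal G}_\sigma$ of $2^b$ tuples on which both projections are bijective.

Let $p$ be the law of $(\hat\xi,\hat X_{\rm b})$. Let $q$ be uniform on the pairs $(\xi,\sigma)$ with $\xi\in\bar{\mathcal G}_\sigma$. By tightness, there are exactly $2^m$ such pairs.

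On the pairs with $\xi\in\mathcal G_\sigma$, we have $p\le2^{-m}=q$, and these pairs have $p$-probability $1-\epsilon$. It follows that $p$ and $q$ are within $\epsilon$, and that $q\{\xi\notin\mathcal G_\sigma\}\le\epsilon$. By F.1,
$$I_q(D_{\mathcal A_r};D_r\mid\hat X_{\rm b})\le\ell(D_{\mathcal A_r})-H_q(D_{\mathcal A_r}\mid D_r,\hat X_{\rm b})\le\eta+\epsilon m+1.$$
Using F.2, fix one $\sigma$ such that a uniform $\xi\in\bar{\mathcal G}_\sigma$ satisfies
$$\Pr\{\xi\notin\mathcal G_\sigma\}\le K\epsilon,\qquad I(\xi[D_{\mathcal A_r}];\xi[D_r])\le K(\eta+\epsilon m+1)\quad\text{for all }r. \tag{7}$$

Run the protocol for these decoders, with $\Gamma$ and all input blocks independent and uniform. The public data will be fixed in Section V-E. We write $X_i$ for the $i$th block of all inputs, and a superscript $L$ for a stream of $L$ blocks.

For the analysis only, draw further independent uniform seeds $Q'_1,\dots,Q'_L$. Define a chain in $\bar{\mathcal G}_\sigma$ by
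$$\xi_i[\mathcal F]=(P_i,X_i,U_i),\qquad \xi'_i[\mathcal F']=(\xi_i[P'],Q'_i,U'_i),\qquad P_{i+1}=\xi'_i[P].$$
Put $Q_i=\xi_i[Q]$.

We claim that $(Q_1,\dots,Q_{i-1},P_i)$ is uniform for every $i$. This is true for $i=1$. If it holds for $i$, then $\xi_i$ is uniform and independent of $Q_1,\dots,Q_{i-1}$. Since the projection to $\mathcal F'$ is bijective, $(Q_1,\dots,Q_i,\xi_i[P'])$ is uniform. Hence $\xi'_i$ is uniform and independent of $Q_1,\dots,Q_i$, which gives the claim for $i+1$.

In particular, the $Q_i$ are independent and uniform, and every tuple of the chain is uniform on $\bar{\mathcal G}_\sigma$. By (7), the whole chain is valid except with probability at most
$$\theta=2LK\epsilon .$$

### C. Decoding criteria

When the chain is valid, Lemma 2(c) lets each destination of $s$ form a list of at most $2^{m+L\ell(J)}$ candidates that contains $X_s^L$. Put
$$\lambda=m+L\ell(J)+\lceil\sqrt n\rceil .$$
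For each $s\in\mathcal S$, draw an independent uniform binary matrix $B_s$ with $\lambda$ rows. Enlarge the public data to
$$\Gamma^*=\big(\Gamma,(B_s,B_sX_s^L)_{s\in\mathcal S}\big).$$
A destination selects a candidate with the correct hash value. The lists do not depend on the matrices, and a false candidate has the correct hash with probability $2^{-\lambda}$. The error is therefore at most
$$\theta+|\mathcal S||\mathcal V|\,2^{-\sqrt n}. \tag{8}$$

### D. Security criteria

Let $D_a^L=(\xi_i[D_a])_i$. By the construction of $\bar{\mathcal G}_\sigma$, each $\xi_i[D_a]$ is a fixed function of $Q_i$. Let $Y_e^L$ be the stream actually sent on $e$, and put $\varphi=1+m+\theta Lm$.

Apply Lemma 2(b), after revealing the final states and whether the chain is valid. For every $\mathcal A\subseteq\mathcal S'$ and $r\in\mathcal R$, this gives
$$H(X_{\mathcal A}^L\mid D_{\mathcal A}^L,\Gamma)\le\varphi,\qquad H(Y_{\mathcal B_r}^L\mid D_r^L,\Gamma)\le\varphi. \tag{9}$$

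The eavesdroppers know $\Gamma$, so we must bound what it reveals about the outputs. Taking $\mathcal A=\mathcal S'$ in (9) gives
$$H(Q^L\mid\Gamma)\ge H(X^L\mid\Gamma)-\varphi=L\ell(X)-\varphi .$$
Hence
$$I(Q^L;\Gamma)\le L\big(\ell(Q)-\ell(X)\big)+\varphi. \tag{10}$$
Now
$$\begin{aligned}
I(X_{\mathcal A_r}^L;Y_{\mathcal B_r}^L\mid\Gamma)
&\le I(D_{\mathcal A_r}^L;D_r^L\mid\Gamma)+2\varphi\\
&\le I(D_{\mathcal A_r}^L;D_r^L)+I(Q^L;\Gamma)+2\varphi\\
&\le LK(\eta+\epsilon m+1)+L\big(\ell(Q)-\ell(X)\big)+3\varphi .
\end{aligned} \tag{11}$$
The first line uses (9). The second holds because the outputs are functions of $Q^L$. The third uses (7), (10) and the independence of the $Q_i$.

The matrices are independent of the protocol, and the hashes have $|\mathcal S|\lambda$ bits. Replacing $\Gamma$ by $\Gamma^*$ therefore adds at most $|\mathcal S|\lambda$ to (11).

### E. Fixing the public data

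By F.2, some value of $\Gamma^*$ makes the error and all $|\mathcal R|$ leakages at most $K$ times their averages. Fix this value.

Conditioned on it, the streams $X_s^L$, $s\in\mathcal S'$, are still independent, and the key streams are still uniform. For $s\in\mathcal S$, the stream is uniform on an affine space of dimension at least $L\ell(X_s)-\lambda$. Node $O(s)$ maps its message bijectively onto this space. We obtain an $L$-round network code with no shared randomness.

Edge $e$ carries $L\ell(Y_e)$ bits. Since $\rho(Y_e)\le c_e$ and $c_e>0$, it suffices to use the network $Ln(1+o(1))$ times.

Let $n\to\infty$ with $L$ fixed. Then $\theta\to0$, so the error vanishes by (8). Also,
$$\frac{\varphi}{Ln}\to\frac{\mu}{L},\qquad \frac{\lambda}{Ln}\to\frac{\mu}{L}+\rho(J),\qquad \frac{\ell(Q)-\ell(X)}{n}\to0 .$$
The limiting message rates are thus at least $R_s-2\delta-\mu/L$. The limiting leakage per use is at most
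$$K\big[K\delta+3\mu/L+|\mathcal S|(\delta+\mu/L)\big],$$
which implies the stated bound. ∎

## VI. Proof of Theorem 2

### A. The outer bound

Suppose that an $(\mathbf R,\delta)$-admissible $\rho$ is achievable with leakage rate $\delta$. Let $h$ be a limit point of the set functions
$$\alpha\mapsto H(\hat\xi[\alpha]\mid\hat X_{\rm b})/n .$$
Each is a scaled average of entropy functions, so $h$ is almost entropic. Fano's inequality gives E1, and the leakage bound gives E4.

We have $h(i)\le\rho(i)$ for every $i$. The broadcast has rate $\mu-\rho(\mathcal F)$, so R1 gives
$$\rho(\mathcal F)\le h(\text{all messages})=h(\mathcal F)\le\sum_{i\in\mathcal F}h(i)\le\rho(\mathcal F).$$
The same holds for $\mathcal F'$. This proves E2, and shows that $h(i)=\rho(i)$ on $\mathcal F\cup\mathcal F'$. Condition E3 follows.

Together with Part 1 of Theorem 1, this proves $\mathcal C(\mathbb N)\subseteq\mathcal O(\mathbb N)$ and (a)$\Rightarrow$(b)$\Rightarrow$(c). Clearly (d)$\Rightarrow$(a). It remains to prove (c)$\Rightarrow$(d).

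### B. Code construction

Let $h$ satisfy E1–E3. A random tuple is *quasi-uniform* if each of its subtuples is uniform on its support. We use the following result of Chan and Grant [6, Proposition 3.2 in the arXiv version]:

*Every almost entropic $h$ is a limit of positive multiples of entropy functions of quasi-uniform tuples, each of which satisfies exactly all the functional dependences of $h$.*

Taking independent copies if necessary, we obtain quasi-uniform tuples with entropies $nh(\alpha)+o(n)$, where $n\to\infty$. By E1, there are receiver functions for which every tuple in the support is valid.

Identify the support of each single variable with a cyclic group. Let $\mathcal Z$ be the product of the groups of $U$ and of all $X_s$, $s\in\mathcal S'$. A block $x$ of source messages is an element of $\mathcal Z$ whose key and $U$ coordinates are zero.

Quasi-uniformity and E2 give two density bounds, uniformly over the values conditioned on:

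- for each possible value $p$ of $P$, the compatible values of $(X,U)$ form a fraction $2^{-o(n)}$ of $\mathcal Z$;
- for each possible value $p'$ of $P'$, the compatible values of $U'$ form a fraction $2^{-o(n)}$ of its support.

There are only $2^{O(n)}$ pairs $(p,x)$ and values $p'$. Random sampling and a union bound therefore give lists $(z_j)$ and $(u'_j)$ of size $2^{o(n)}$ with the following properties. For every $(p,x)$, some $x+z_j$ is compatible with $p$. For every $p'$, some $u'_j$ is compatible with $p'$. Fix these lists and a possible value $P_1$ as part of the code.

Given message blocks $x_1,\dots,x_L$, the source node builds a chain in the support. At step $i$, it chooses $j_i$ and $\xi_i$ with
$$\xi_i[P]=P_i,\qquad \xi_i[X,U]=x_i+z_{j_i}.$$
It then chooses $j'_i$ and $\xi'_i$ with $\xi'_i[P']=\xi_i[P']$ and $\xi'_i[U']=u'_{j'_i}$, and sets $P_{i+1}=\xi'_i[P]$.

The source first sends $(j_i,j'_i,\xi_i[J])_{i\le L}$ and $\xi_L[M'_{\mathcal S}]$ to all nodes, along a spanning tree directed away from it. Every node now knows $\Gamma$, the shifts, and the values to use as its key blocks. The nodes then run the protocol of Section V-A.

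### C. Decoding criteria

By Lemma 2(c), each destination recovers its input streams without error. It subtracts the shifts to obtain its messages.

The load on edge $e$ is at most $Ln(c_e+\delta+o(1))+O(n)$, where the last term does not depend on $L$. Message $s$ has at least $Ln(R_s-\delta-o(1))$ bits. Letting $n\to\infty$ and then $L\to\infty$ gives zero-error rates of at least
$$\frac{R_s-\delta}{1+\delta/\min_ec_e}.$$
Since $\delta$ is arbitrary, (d) follows. ∎

## Appendix A: Proof of Lemma 1

Fix exponents $1/2<\alpha_0<\dots<\alpha_\kappa<1$ and a letter $\omega_*\in\mathcal W$. Put $d_j=\lceil N^{\alpha_j}\rceil$ and $N_j=N_{j-1}+|\mathcal W|d_j$.

Define a random shuffle $\Pi_j$ as follows. For each $\omega\ne\omega_*$, append an independent number of copies of $\omega$, uniform on $\{0,\dots,d_j-1\}$. Append copies of $\omega_*$ until the length is $N_j$. Then permute the positions uniformly.

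Take the $\Pi_j$ independent, and let $\pi_j$ be the law of a uniform array after $\Pi_1,\dots,\Pi_j$. A composition of shuffles is a shuffle, so (a) holds.

Given its letter counts, the output of $\Pi_j$ is uniform among arrays with those counts. For a fixed input, the output counts of the letters other than $\omega_*$ are uniform on a box of side $d_j$, translated by the input counts. So two inputs whose counts differ by $\Delta$ in $\ell_1$ norm have output laws within $\Delta/d_j$.

Under $\pi_{j-1}$, with probability $1-o(1)$, every count is within $O(d_{j-1})$ of $N/|\mathcal W|$. Indeed, Chebyshev's inequality places the original counts within $d_0$ of this value, and only $O(d_{j-1})$ letters have been appended.

By convexity, the distance between the law of $(w,\Pi_j(w))$ and $\pi_{j-1}\times\pi_j$ is at most the mean distance between the output laws for two independent inputs from $\pi_{j-1}$. This is $O(d_{j-1}/d_j)+o(1)=o(1)$.

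It remains to reduce the randomness to $O(N)$ bits. Let $C=\lceil\log|\mathcal W|\rceil+1$, and draw $2^{CN}$ independent samples $\Pi_{j,u}$ of $\Pi_j$. For a fixed input, the Cauchy–Schwarz inequality bounds the expected distance between the empirical and true output laws by
$$\tfrac12\big(|\mathcal W|^{N_j}2^{-CN}\big)^{1/2}=o(1).$$
Average over $w\sim\pi_{j-1}$, and fix samples for which the distance is at most its mean. This proves (b). ∎

## Appendix B: Proof of Proposition 1

Take nodes 1 and 2, with an edge of unit capacity in each direction. Node $i$ holds $X_i$ and a key $Z_i$, and wants the other node's message. Eavesdropper $i$ observes the edge leaving node $i$ and wants $X_i$.

For achievability, let each message have $k$ bits. Node 1 first sends a key bit $x_{1,0}$. For $j=1,\dots,k$, node 2 sends $x_{2,j}\oplus x_{1,j-1}$, and node 1 replies with $x_{1,j}\oplus x_{2,j}$. This code has zero error and zero leakage, and needs $k+1$ uses. Hence $(1,1)\in\mathcal C(\mathbb N)$.

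For the converse, fix $T$ and a sequence of $T$-round codes achieving $(R,R)$. Let $A^t$ and $B^t$ be the symbols sent by nodes 1 and 2 in the first $t$ rounds, and put $W_2=(X_2,Z_2)$.

Fano's inequality gives $I(X_1;A^T\mid W_2)\ge nR-o(n)$. Since $H(A^T)\le n$, it follows that $H(A^t\mid X_1,W_2)\le n(1-R)+o(n)$.

The sequence $A^t$ is a function of $(X_1,Z_1,B^{t-1})$, and $(X_1,Z_1)$ is independent of $W_2$. So $I(A^t;W_2\mid X_1)\le H(B^{t-1})$. Security now gives
$$H(A^t)\le H(A^t\mid X_1)+o(n)\le H(B^{t-1})+n(1-R)+o(n).$$
The same inequality holds with $A$ and $B$ exchanged. By induction,
$$nR-o(n)\le H(A^T)\le Tn(1-R)+o(n),$$
and therefore $R\le T/(T+1)$. ∎
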